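# TEACHER RETURN IS NOT STUDENT RETURN: THE EXACT VALUE OF PRIVILEGED DISTILLATION IN LARGE RANDOM TEAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much team return can decentralized agents obtain from a privileged teacher? We answer this question exactly for large teams with random Gaussian interactions, where each agent sees its own noisy copy of the state. For every fixed noise level and every continuous imitation rule, including discrepancy-gated Jensen–Shannon divergence (JSD) imitation, the return under the best possible teacher converges to an explicit variational formula. The same formula gives the optimum over all decentralized policies. We place no restriction on computation, symmetry, or smoothness, yet polynomial-time policies approach this optimum. Three consequences concern distillation. With its best teacher, cross-entropy imitation performs exactly like optimal agents whose observations pass through the noise twice. A sufficiently strong discrepancy gate recovers the entire loss, using a teacher whose own return is almost zero. For even interactions, every asymptotically optimal teacher yields asymptotically zero student return under every fixed gate.

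## 1 INTRODUCTION

Privileged distillation involves two choices: a teacher that sees the state, and a rule that turns its actions into local policies. Anonymous (n.d.) studies a rule that favors targets a local auxiliary can reproduce. In a two-agent game with an optimal teacher, this gate worsens a small update and improves the limiting policy. The accompanying experiments leave its incremental benefit unresolved.

To judge a gate, one would like to know the best return it permits over all teachers, and the best return available to any decentralized team. Both are difficult to determine. Even one-step team problems are NP-hard (Tsitsiklis & Athans, 1985), and the classical exact solutions require concave quadratic payoffs (Radner, 1962).

We determine both quantities in a nonconcave model with many agents. As in the controlled study of Anonymous (n.d.), agents observe a shared hidden state through independent noise. Our state specifies a random payoff for each small group of agents.

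Our contributions are:

- Exact limits for the optimal decentralized return and for the best return under each imitation rule, at every noise level (Section 3).
- A closed form for pairwise teams with continuous actions (Section 4).
- A comparison of teachers and gates that identifies what gating can recover and shows why an optimal teacher fails (Section 5).

## 2 Private observations and imitation rules

### 2.1 The team

The state $X=(X_e)$ has one independent standard Gaussian coordinate for each group $e\subset[n]$ with $2\le|e|\le P$. Agents choose $a\in\{\pm1\}^n$ and share the reward

$$h_X(a)=\frac1n\sum_e b_eX_e\prod_{i\in e}a_i,\qquad b_e=c_p\sqrt{p!}\;n^{-(p-1)/2}\quad(|e|=p).$$

The fixed nonzero polynomial $\xi(x)=\sum_{p=2}^Pc_p^2x^p$ records the interaction strengths. This is the mixed $p$-spin payoff. The fully informed optimum is $\mathrm{OPT}_n=\mathbb E\max_a h_X(a)$.

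Fix $0<\rho<1$. Agent $i$ observes $Y_i=\rho X+\sqrt{1-\rho^2}Z_i$, with independent standard Gaussian vectors $Z_i$. A policy $f=(f_i)$ specifies a measurable mean action $f_i(Y_i)\in[-1,1]$. Write $T_\rho f(x)=\mathbb E f(\rho x+\sqrt{1-\rho^2}Z)$. Actions are independent given $X$ and the reward is multilinear, so the return and its optimum are

$$R_\rho(f)=\mathbb E\,h_X(T_\rho f(X)),\qquad V_n(\rho)=\sup_fR_\rho(f).$$

Shared randomness cannot increase $V_n$, since it only averages returns.

### 2.2 What the gate does to the auxiliary

A teacher chooses a joint action from $X$ and a seed hidden from the students. Let $t(X)\in[-1,1]^n$ be its mean action. The exact auxiliary of agent $i$ assigns action $+1$ probability $q=(1+T_\rho t_i(Y_i))/2$.

An *imitation rule* is a continuous map $\chi:[-1,1]\to[-1,1]$. It produces the student policy $\chi(T_\rho t)$, coordinatewise. Its best return over all teachers is

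$$W_{n,\chi}(\rho)=\sup_tR_\rho\big(\chi(T_\rho t)\big).$$

Cross-entropy imitation is the rule $\chi=\mathrm{id}$ (Weihs et al., 2021).

Gated JSD imitation is also such a rule. Let $d(u)$ be the JSD between a point mass and a distribution assigning that point probability $u$, so $d'(u)=-\frac12\log(1+1/u)$. The gate of Anonymous (n.d.) is $w(u)=\exp(-\alpha d(u)/\log2)$, with $\alpha\ge0$. The limiting student probability $\pi$ minimizes

$$q\,w(q)\,d(\pi)+(1-q)\,w(1-q)\,d(1-\pi).$$

By strict convexity, it is the unique solution of

$$\frac{\log(1+1/(1-\pi))}{\log(1+1/\pi)}=\frac{q\,w(q)}{(1-q)\,w(1-q)}.\tag{1}$$

Thus $\chi_\alpha(2q-1)=2\pi-1$ defines a continuous, odd, increasing rule. It converges pointwise to the sign function as $\alpha\to\infty$.

## 3 THE BEST STUDENT RETURN HAS AN EXACT LIMIT

### 3.1 A formula with one Gaussian for each degree

Let $G_0,G_1,\ldots$ be independent standard Gaussians, and give $G_k$ *weight* $k$. A Hermite product $\prod_k\mathrm{He}_{\gamma_k}(G_k)$ has weight $\sum_k k\gamma_k$. For square-integrable $F(G_0,G_1,\ldots)$, let $F_k$ be its component of weight $k$. Define

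$$\nu_k(F)=\mathbb EF_k^2,\qquad T_zF=\sum_kz^kF_k,\qquad \sum_ks_k(F)z^k=\xi'\Big(\sum_k\nu_k(F)z^k\Big),$$

and

$$\boxed{\ \mathcal E_\rho(F)=\sum_{k\ge0}\rho^{2k+1}\sqrt{s_k(F)}\;\mathbb E[F\,G_{k+1}].\ }\tag{2}$$

The operator $T_z$ smooths each $G_k$ with correlation $z^k$. A *profile* is a function $F$ with $|F|\le1$.

**Theorem 1 (Exact values).** *For every $\xi$, every $0<\rho<1$, and every imitation rule $\chi$,*

$$\lim_{n\to\infty}V_n(\rho)=\mathcal V(\rho):=\sup_{|F|\le1}\mathcal E_\rho(F),$$

$$\lim_{n\to\infty}W_{n,\chi}(\rho)=\mathcal W_\chi(\rho):=\sup_{|F|\le1}\mathcal E_\rho\big(\chi(T_\rho F)\big).$$

*For each fixed accuracy, policies and teachers attaining these limits to that accuracy can be evaluated with polynomially many arithmetic operations.*

The variable $G_0$ is a role assigned before play. The variable $G_{k+1}$ is the normalized incentive created by the degree-$k$ part of the teammates' joint behavior. That incentive has variance $s_k$. Noise attenuates the teammates' behavior by $\rho^k$ and the agent's response by $\rho^{k+1}$.

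Few of these statistics are needed. Replacing $F$ by $\mathbb E[F\mid G_0,\ldots,G_K]$ preserves the first $K$ terms of (2). By Cauchy–Schwarz, it loses at most $\rho^{2K+1}\sqrt{\xi'(1)}$.

**Proof sketch.** Private noise makes mean actions close to polynomials of bounded degree. These may depend on common statistics that move many agents together. We show that such statistics can be frozen without lowering return. The remaining policy produces one approximately Gaussian incentive in each degree, and integration by parts gives (2). An agent may still use additional statistics of its own; a fixed-point argument replaces them by preassigned randomness. Conversely, any profile can be implemented one degree at a time. Appendices A–D give the complete proof.

### 3.2 Why private noise matters

Suppose instead that all agents receive the same noisy observation. Every pair $(X,Y_i)$ keeps its law, so every teacher keeps its auxiliaries and per-agent discrepancy distributions. The optimal return becomes $\rho\,\mathrm{OPT}_n$, because $\mathbb E[h_X\mid Y]=\rho h_Y$. This can be arbitrarily many times larger than the private-noise value.

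**Proposition 2.** *There are absolute constants $c,C>0$ such that, for $\xi(x)=x^p$ and all $0<\rho<1$,*

$$\mathcal V(\rho)\le C\rho\,\frac{(\log p)^{3/2}}{\sqrt p},\qquad \liminf_n\mathrm{OPT}_n\ge c.$$

Appendix E proves this and the remaining statements.

## 4 An exact reference with continuous actions

For pairwise interactions and a power constraint, linear functions optimize (2), and the optimum has a closed form.

**Proposition 3.** *Let $\xi(x)=x^2/2$, and allow real actions with $n^{-1}\sum_i\mathbb Ea_i^2\le1$. The optimal decentralized return converges to $1/(2\rho\sqrt{z_\rho})$, where $z_\rho$ is the smallest positive zero of Ramanujan's function*

$$A(z)=\sum_{m\ge0}\frac{\rho^{4m^2}(-z)^m}{(1-\rho^4)(1-\rho^8)\cdots(1-\rho^{4m})}.$$

## 5 Does the discrepancy gate improve the best student?

Write $\mathcal W_\alpha=\mathcal W_{\chi_\alpha}$, so that $\mathcal W_0$ is the value of ungated JSD.

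**Theorem 4 (Teachers and gates).**

*(a) Cross-entropy imitation pays for the noise twice: $\mathcal W_{\rm id}(\rho)=\mathcal V(\rho^2)\le\rho\,\mathcal V(\rho)$.*

*(b) Strong gates recover the decentralized optimum: $\mathcal W_\alpha(\rho)\to\mathcal V(\rho)$ as $\alpha\to\infty$. In contrast, $\mathcal W_0(\rho)/\mathcal V(\rho)=O(\rho)$ as $\rho\to0$.*

*(c) For all $\delta,\lambda>0$, there are a finite $\alpha$ and teachers with $|t_i|\le\lambda$ whose gated students earn at least $\mathcal V(\rho)-\delta$ for large $n$. These teachers themselves earn $O(\lambda)$.*

*(d) Suppose $\xi$ is even and $\chi(0)=0$. For each $\delta>0$ there is $\eta>0$ such that, for large $n$, every teacher earning at least $\mathrm{OPT}_n-\eta$ yields student return at most $\delta$.*

The auxiliaries in (c) and (d) are both nearly uniform, so both kinds of teacher have discrepancy close to $d(1/2)$. Under the same gate, one teacher earns almost nothing and trains an almost optimal team. The other is almost optimal and trains a team that earns almost nothing.

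## 6 Related work

**Privileged imitation.** Weihs et al. (2021) identify the conditional-mean target, and Anonymous (n.d.) analyzes the gate used here. Song et al. (2025) show that smoother experts can distill better. Zhang et al. (2026) show that a strong expert need not suit a misspecified student. Rohatgi et al. (2025) study how closely an expert's trajectory law can be matched under misspecification. Theorem 1 optimizes return over all teachers and compares it with the true decentralized optimum.

**Random payoffs.** The Parisi formula gives $\lim\mathrm{OPT}_n$ (Auffinger & Chen, 2017). El Alaoui et al. (2021) characterize a class of message-passing algorithms, and Huang & Sellke (2025) prove matching bounds for Lipschitz algorithms in even models. Sellke (2025) treats constant-degree polynomials in pure spherical models. These thresholds concern restricted algorithms with exact observations. Our theorem covers every policy and gives a value at each noise level. We know of no earlier determination of that value for any $0<\rho<1$.

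**Gaussian polynomials.** Lemma A.2 is a form of the fourth-moment theorem (Nualart & Peccati, 2005; Peccati & Tudor, 2005). Lemma A.3 follows the decomposition idea of De & Servedio (2014). The incentives in Appendix B are relatives of the tree polynomials of Bayati et al. (2015) and Jones & Pesenti (2025). Montanari & Wein (2025) reduce constant-degree estimation to message passing, and Fu et al. (2026) reach sublinear degree. The former reduction symmetrizes a convex loss. That step is unavailable for team return, and Appendix D replaces it.

## 7 Discussion and conclusion

In this model, the value of a discrepancy gate depends on the teacher it is paired with. The gate amplifies small predictable biases in the teacher's actions. When those biases encode a good decentralized policy, it recovers everything that private observations allow. For even interactions, an optimal teacher has no such biases in the limit.

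**Limitations.** The game has one step, Gaussian observations, and exact auxiliaries. Noise and gate strength are fixed before the team grows, and the proof gives no convergence rate. For binary actions, we do not solve the variational problem in closed form. The results concern limiting pure-imitation policies and make no claim about PPO training.

## REFERENCES

Anonymous. Discrepancy is not advice utility: On privileged multi-agent distillation. Under review, n.d.

A. Auffinger and W.-K. Chen. Parisi formula for the ground state energy in the mixed $p$-spin model. *Ann. Probab.*, 2017.

M. Bayati, M. Lelarge, and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

W.-K. Chen, M. Handschy, and G. Lerman. On the energy landscape of the mixed even $p$-spin model. *Probab. Theory Relat. Fields*, 2018.

A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

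A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.

D. Fu, C. Jones, Y. Sohn, and A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.

B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *Comm. Pure Appl. Math.*, 2025.

C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. *ICALP*, 2025.

A. Montanari and A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Relat. Fields*, 2025.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 2005.

G. Peccati and C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, 2005.

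R. Radner. Team decision problems. *Ann. Math. Statist.*, 1962.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.

M. Sellke. Tight low degree hardness for optimizing pure spherical spin glasses. arXiv:2504.04632, 2025.

Y. Song, D. Rohatgi, A. Singh, and J. A. Bagnell. To distill or decide? *NeurIPS*, 2025.

J. Tsitsiklis and M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Trans. Automat. Control*, 1985.

L. Weihs et al. Bridging the imitation gap by adaptive insubordination. *NeurIPS*, 2021.

H. Zhang, J. Gai, J. Kim, B. Liu, and A. Risteski. When does online imitation learning help in LLM post-training? arXiv:2606.30445, 2026.

## A GAUSSIAN CALCULUS

**Conventions.** Objects are sequences indexed by $n$. Limits are taken along a fixed free ultrafilter. Since it is arbitrary, identifying a limit proves ordinary convergence. Approximation means approximation in limiting $L^2$ norm, and the sizes of finite approximating families do not depend on $n$.

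On $\mathbb R^n$ use $\|a\|^2=\operatorname{avg}_ia_i^2$, and put $\|f\|_2^2=\mathbb E\|f(X)\|^2$. The state space $\mathsf H$ has its ordinary Euclidean norm. The map $\operatorname{clip}$ projects each coordinate onto $[-1,1]$.

A *chaos* of degree $k$ is an $L^2$-bounded sequence $u=I_k(\mathbf u)$ of homogeneous Hermite polynomials with values in a Euclidean space $\mathsf K$. Its kernel $\mathbf u\in\mathsf K\otimes\mathsf H^{\otimes k}$ is symmetric in its $k$ slots, and $\|u\|_2^2=k!|\mathbf u|^2$. Nonsymmetric kernels are symmetrized inside $I_k$. Let $|\mathbf u|_r$ be the operator norm of

$$\mathbf u:\mathsf H^{\otimes r}\to\mathsf K\otimes\mathsf H^{\otimes(k-r)}.$$

We use the Gaussian Poincaré inequality in $L^1$ and $L^2$, and the dimension-free equivalence of moments for polynomials of bounded degree. We also use the product formula (Nualart, 2006, Chapter 1). For chaoses of degrees $k,l$, it reads

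$$u\otimes v=u\diamond v+\sum_{r\ge1}r!\binom kr\binom lr I_{k+l-2r}(\mathbf u\otimes_r\mathbf v),\qquad |\mathbf u\otimes_r\mathbf v|\le|\mathbf u|_r|\mathbf v|.\tag{3}$$

Here $u\diamond v=I_{k+l}(\mathbf u\otimes\mathbf v)$ is the Wick product, and $\otimes_r$ contracts $r$ slots.

An $L^2$-bounded sequence of locally Lipschitz maps is *diffuse* if $\mathbb E\|\nabla f\|_{\rm op}^2\to0$. This property is preserved by sums, by $T_z$, and by composition with uniformly Lipschitz maps. A scalar chaos of degree $k\ge1$ is *primitive* if $|\mathbf u|_r\to0$ for $1\le r<k$.

**Lemma A.1.**

*(a) A chaos of degree $k$ is diffuse if and only if $|\mathbf u|_r\to0$ for $1\le r\le k$. In that case $u\otimes v=u\diamond v+o(1)$ for every chaos $v$.*

*(b) The Hermite components $f_k$ of a diffuse map are diffuse.*

*(c) If $f$ is diffuse and $\phi$ is scalar with $|\phi|\le1$, then $T_z(\phi f)=T_z\phi\cdot T_zf+o(1)$.*

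*Proof.* (a) Formula (3) expresses $\sum_e\partial_eu\otimes\partial_eu$ through the contractions $\mathbf u\otimes_r\mathbf u$ with $r\ge1$. Its norm dominates $\|\nabla u\|_{\rm op}^2$, which proves sufficiency.

Conversely, take a symmetric unit $\mathbf v$ attaining $|\mathbf u|_r$. The polynomial $\nabla u\cdot\nabla I_r(\mathbf v)$ tends to zero in $L^1$, hence in $L^2$. Its component of degree $k-r$ is a fixed positive multiple of $I_{k-r}(\mathbf u\otimes_r\mathbf v)$, so $|\mathbf u|_r\to0$. The last assertion follows from (3).

(b) By Weierstrass approximation, there is a polynomial $p$ with $|p(2^{-j})-\mathbf 1_{j=k}|\le\epsilon2^{-j}$ for all $j\ge0$. The map $p(T_{1/2})f$ is diffuse. Its gradient differs from $\nabla f_k$ by at most $\epsilon\|f\|_2$ in $L^2$ Hilbert–Schmidt norm.

(c) The difference is a conditional covariance. Testing against unit vectors and applying the conditional Poincaré inequality bounds its squared norm by $T_z(\|\nabla f\|_{\rm op}^2)$. ∎

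**Lemma A.2.** *Let $g=(g_1,\ldots,g_m)$ be primitives with $\mathbb Eg_jg_l\to\mathbf 1_{j=l}$. Then $g$ converges in law to a standard Gaussian vector, and $\mathrm{He}_\gamma(g)=g^{\diamond\gamma}+o(1)$. Give each variable the degree of $g_j$ as its weight. For continuous $\Phi$ of polynomial growth,*

$$[\Phi(g)]_k=\Phi_k(g)+o(1),\qquad T_z[\Phi(g)]=(T_z\Phi)(g)+o(1).$$

*Proof.* Expand $g_j\,g^{\diamond\gamma}$ by (3). By primitivity, a contraction vanishes unless it pairs all slots of $g_j$ with all slots of a single factor. Hence

$$g_j\,g^{\diamond\gamma}=g^{\diamond(\gamma+e_j)}+\gamma_j\,g^{\diamond(\gamma-e_j)}+o(1).$$

This is the Hermite recurrence, so $\mathrm{He}_\gamma(g)=g^{\diamond\gamma}+o(1)$. Taking expectations gives Gaussian moments. The displayed claims follow for polynomials $\Phi$. They extend by $L^2$ approximation, because $\|\Psi(g)\|_2$ converges to the Gaussian norm of $\Psi$ for every continuous $\Psi$ of polynomial growth. ∎

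**Lemma A.3.** *(a) Every $\mathbb R^n$-valued chaos can be approximated arbitrarily well by finite sums $\sum_aA_av_a$, with scalar chaoses $A_a$ and diffuse chaoses $v_a$. (b) Every scalar chaos can be approximated arbitrarily well by polynomials in finitely many primitives.*

*Proof.* Chaoses of degree $k$, modulo null sequences, form a Hilbert space (an ultraproduct). We have $\mathbb E\langle u,A\diamond v\rangle=k!\langle\mathbf u,\mathbf A\otimes\mathbf v\rangle$. By Lemma A.1(a), the diffuse chaoses are therefore the orthogonal complement of the products $A\diamond v$ with $A$ scalar of positive degree. Induction on $k$ shows that products with $v$ diffuse, allowing constant $A$, span a dense subspace. Lemma A.1(a) turns them into ordinary products.

Likewise, primitives are the orthogonal complement of Wick products of two scalar chaoses of positive degree. By induction, Wick products of primitives span a dense subspace. Orthonormalize the primitives in each degree and apply Lemma A.2. ∎

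**Continuity of return.** A net argument bounds the injective norm of each Gaussian coefficient tensor by $O(\sqrt n)$ in every moment. Thus

$$|h_X(a)-h_X(a')|\le L(X)(1+\|a\|+\|a'\|)^P\|a-a'\|,$$

where $L$ has bounded moments. The norm of a diffuse polynomial concentrates, by Poincaré. Suppose each of $m,m'$ is either cube-valued or a diffuse polynomial of bounded degree and $L^2$ norm at most $2$. Then

$$|\mathbb Eh_X(m)-\mathbb Eh_X(m')|\le C\|m-m'\|_2+o(1),\tag{4}$$

with $C$ depending only on $\xi$.

**Continuity of the functional.** An *extended profile* may depend on finitely many extra independent Gaussians with assigned weights. Formula (2) applies unchanged. Extra variables of weight zero can always be encoded in $G_0$.

The numbers $\sqrt{s_k(F)}$ are the norms of the weight components of $\bigoplus_p\sqrt p\,c_pF^{\otimes(p-1)}$. Cauchy–Schwarz and Bessel's inequality therefore give

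$$|\mathcal E_\rho(F)-\mathcal E_\rho(F')|\le C\|F-F'\|_2\qquad(\|F\|_2,\|F'\|_2\le2).\tag{5}$$

**Signs and roles.** Replacing $G_k$ by $-G_k$ preserves every $\nu_j$ and commutes with $T_z$. When maximizing, we may thus arrange that $\mathbb E[SG_k]\ge0$ for all $k\ge1$. If $\bar S$ averages $S$ over a variable of weight zero, these correlations are unchanged and $\nu_k(\bar S)\le\nu_k(S)$. With this choice of signs,

$$\mathcal E_\rho(\bar S)\le\mathcal E_\rho(S).\tag{6}$$

In particular, randomized rounding shows that $\{\pm1\}$-valued profiles suffice for $\mathcal V$.

**Reduction of Theorem 1.** We have $R_\rho(T_zt)=R_{\rho z}(t)$ and $\mathcal E_\rho(T_zF)=\mathcal E_{\rho z}(F)$. The formula for $V_n(\rho)$ is therefore the formula for $W_{n,\rm id}(\sqrt\rho)$. By (4), (5), and uniform approximation, it suffices to prove the second formula for Lipschitz $\chi$. Below, $C$ may depend on its Lipschitz constant.

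## B THE RETURN OF A DIFFUSE POLICY

**Lemma B.1.** *Let $f$ be diffuse. Suppose it is cube-valued, or a polynomial of bounded degree with $\max_i\mathbb Ef_i^2=O(1)$. Put $\nu_k=\lim\|f_k\|_2^2$, and define $s_k$ as in Section 3.1. There are chaoses $D_{i,k+1}$ of degree $k+1$, determined by $f_0,\ldots,f_k$, such that:*

*(a) They are bounded in $L^2$ and primitive, uniformly in $i$.*

*(b) Outside a set of $o(n)$ agents, $\mathbb E[D_{i,k+1}D_{j,k+1}]=s_k\mathbf 1_{i=j}+o(1)$ uniformly.*

*(c) The return satisfies*

$$\lim R_\rho(f)=\sum_{k\ge0}\rho^{2k+1}\lim\operatorname{avg}_i\mathbb E[f_iD_{i,k+1}].\tag{7}$$

*Proof.* By Lemma A.1(b), truncation, and (4), it suffices to treat polynomials. Define $\psi_i(a)\in\mathsf H$ by

$$\psi_i(a)_e=\mathbf 1_{i\in e}\,b_e\prod_{j\in e\setminus i}a_j.$$

Averaging over orderings of $e\setminus i$ writes $\psi_i(a)=\sum_pL_{i,p}(a^{\otimes(p-1)})$, with linear maps of norm at most $\sqrt p\,|c_p|$. Set

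$$\psi_{i,k}=\sum_pL_{i,p}\sum_{k_1+\cdots+k_{p-1}=k}f_{k_1}\diamond\cdots\diamond f_{k_{p-1}}.$$

By Lemma A.1(a), uniformly in $i$,

$$\psi_i(T_zf)=\sum_kz^k\psi_{i,k}+o(1).\tag{8}$$

The kernel $\boldsymbol\psi_{i,k}$ has a value index in $\mathsf H$ and $k$ slots. Treat the value index as another slot and put $D_{i,k+1}=I_{k+1}(\boldsymbol\psi_{i,k})$. This is the Gaussian divergence of $\psi_{i,k}$.

(a) Operator norms multiply under tensor products, so $|\boldsymbol\psi_{i,k}|_r\to0$ for $1\le r\le k$. Every nontrivial split of the $k+1$ slots separates the value index from some original slots. Its operator norm is therefore one of these norms, and symmetrization only averages such splits.

(b) Let $\tau$ exchange the value index and the first slot. Then

$$\mathbb E[D_{i,k+1}D_{j,k+1}]=\mathbb E\langle\psi_{i,k},\psi_{j,k}\rangle+k\,k!\,\langle\boldsymbol\psi_{i,k},\tau\boldsymbol\psi_{j,k}\rangle.\tag{9}$$

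Let $\Pi_j$ project the first slot onto groups containing $j$, and put $\iota_j=\sum_{l\ge1}|\Pi_j\mathbf f_l|^2$. Each group has at most $P$ members, so $\sum_j\iota_j=O(1)$. Discard the $O(\sqrt n)$ agents with $\iota_j>n^{-1/2}$. The last term of (9) is

$$O(|\Pi_j\boldsymbol\psi_{i,k}|)=O(\sqrt{\iota_j})=o(1).$$

For $i\ne j$, the first term is $O(\sum_{e\ni i,j}b_e^2)=O(1/n)$. For $i=j$, restoring the omitted index tuples gives

$$\mathbb E|\psi_i(T_zf)|^2=\mathbb E\,\xi'(\|T_zf\|^2)+O(1/n)\longrightarrow\xi'\Big(\sum_k\nu_kz^{2k}\Big),$$

because $\|T_zf\|$ concentrates. Comparing coefficients with (8) gives $\mathbb E|\psi_{i,k}|^2\to s_k$.

(c) With $m=T_\rho f$, Gaussian integration by parts gives

$$R_\rho(f)=\operatorname{avg}_i\mathbb E\langle\nabla m_i,\psi_i(m)\rangle.\tag{10}$$

Insert (8), and use $\mathbb E\langle\nabla m_i,\psi_{i,k}\rangle=\rho^{k+1}\mathbb E[f_iD_{i,k+1}]$. ∎

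## C EVERY PROFILE CAN BE IMPLEMENTED

**Lemma C.1.** *Let $S$ depend on $G_0$ through finitely many roles. For each role, let it be a polynomial in $G_1,\ldots,G_K$ of weighted degree at most $K$. Suppose $\nu_k(S)>0$ for $0\le k\le K$. Assign roles to agents with the corresponding limiting frequencies.*

*There are chaoses $g_{i,k}$ of degree $k$ and a diffuse polynomial $v$, all with uniformly $L^2$-bounded coordinates, such that $R_\rho(v)\to\mathcal E_\rho(S)$. Uniformly outside $o(n)$ agents, $g_i$ satisfies Lemma A.2 and $v_i=S(\mathrm{role}_i,g_i)+o(1)$.*

*Proof.* Write $S(\mathrm{role}_i,\cdot)=\sum_\gamma a_{i,\gamma}\mathrm{He}_\gamma$. The hypothesis gives $s_k(S)>0$ for $k\le K$. Starting from $v_{i,0}=a_{i,0}$, define

$$g_{i,k}=\frac{D_{i,k}}{\sqrt{s_{k-1}(S)}},\qquad v_{i,k}=\sum_{\gamma\text{ of weight }k}a_{i,\gamma}\,g_i^{\diamond\gamma},$$

where $D_{i,k}$ is built from $v_0,\ldots,v_{k-1}$.

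Suppose inductively that these earlier components are diffuse, have uniformly $L^2$-bounded coordinates, and satisfy $\|v_l\|_2^2\to\nu_l(S)$. The coefficient $s_{k-1}$ depends only on $\nu_0,\ldots,\nu_{k-1}$. Lemma B.1 therefore makes $g_{i,k}$ primitive, with limiting variance one outside $o(n)$ agents.

Let $\mathbf g$ be the kernel of the vector $(g_{i,k})_i$. Uniform primitivity gives $|\mathbf g|_r\to0$ for $1\le r<k$. Lemma B.1(b) gives

$$|\mathbf g|_k^4\le\operatorname{avg}_{i,j}\langle\mathbf g_i,\mathbf g_j\rangle^2\to0.$$

This vector is thus diffuse.

Coordinatewise Wick products of such vectors are also diffuse. Indeed, any contraction with a unit tensor uses $r\ge1$ slots of some factor $\mathbf g$. Its norm is at most $|\mathbf g|_r$ times the largest coordinate norms of the other factors. Hence $v_k$ is diffuse.

Lemma A.2 gives $\|v_k\|_2^2\to\nu_k(S)$ and the claimed form of $v_i$, completing the induction. Equation (7) now equals (2). ∎

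**Lower bound in Theorem 1.** By (5), we may assume that $F$ is a clipped polynomial with finitely many roles. Approximate $\chi(T_\rho F)$ within $\delta$ by an $S$ as in Lemma C.1, with $K$ at least the largest index used by $F$. To obtain $S$, truncate the Hermite expansion and add small multiples of $1,G_1,\ldots,G_K$.

Let the teacher draw independent signs with means $t_i=F(\mathrm{role}_i,g_i)$. By Lemma A.2, $\chi(T_\rho t)$ is within $\delta$ of $v$. Equations (4) and (5) give

$$\lim R_\rho(\chi(T_\rho t))\ge\mathcal E_\rho(\chi(T_\rho F))-C\delta.$$

Each $g_{i,k}$ is an explicit polynomial of degree at most $K$ in $O(n^P)$ variables. Its kernel is obtained by the recursion above in $n^{O(PK)}$ operations, which proves the computational claim. ∎

## D NO TEACHER DOES BETTER

Fix any teacher means $t$ and any $\delta>0$. Choose $\rho<\rho'<1$ and write $\rho=\rho'z^2$.

### D.1 Freezing common statistics

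The map $T_zt$ is within $\delta$ of a truncation of bounded degree. By Lemma A.3(a), it is within $2\delta$ of some $\operatorname{clip}(\sum_aA_av_a)$. The coefficient vector $(A_a)$ is tight, so we can round it to a finite set. Thus $T_zt$ is within $3\delta$ of $\sum_b\phi_bu_b$. Here the $\phi_b$ indicate a finite partition of the state space, and each $u_b$ is diffuse and cube-valued.

By Lemma A.1(c), $T_\rho t$ is within $3\delta$ of

$$\sum_b(T_{\rho'z}\phi_b)\,T_{\rho'}T_zu_b.$$

These coefficients lie in a simplex. Rounding them to a finite net puts $T_\rho t$ within $4\delta$ of $\sum_c\phi'_cT_{\rho'}t_c$. The $\phi'_c$ indicate another partition, and each $t_c$ is $T_z$ of a diffuse cube-valued map.

Apply $\chi$ and then Lemma A.1(c) again. The students' conditional mean action is within $C\delta$ of

$$\sum_c\lambda_c(X)\,m_c(X),\qquad m_c=T_\rho\,\chi(T_{\rho'}t_c),$$

where $\lambda(X)$ lies in a simplex.

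For fixed $\lambda$, the gradient of $X\mapsto h_X(\sum_c\lambda_cm_c(X))$ has norm at most

$$\sqrt{\xi(1)/n}+CL(X)\sum_c\|\nabla m_c\|_{\rm op}.$$

This tends to zero in $L^1$, so the reward concentrates. It is also $CL(X)$-Lipschitz in $\lambda\in\ell^1$, which makes the concentration uniform over the simplex. Consequently, for some deterministic $\lambda$, the diffuse policy $f=\sum_c\lambda_c\,\chi(T_{\rho'}t_c)$ satisfies

$$\lim R_\rho(f)\ge\lim R_\rho(\chi(T_\rho t))-C\delta.\tag{11}$$

### D.2 Extracting an extended profile

Apply Lemma B.1 to $f$. The $k$th terms of (2) and (7) are bounded by $\rho^{2k+1}\sqrt{\xi'(1)}$. Choose $K$ so that both tails from $K$ onward are at most $\delta$.

For each nonexceptional agent, consider the finite vector

$$\big(\mathbb Ef_{i,k}^2,\ \mathbb E[f_iD_{i,k+1}]\big)_{k<K}.$$

By Carathéodory's theorem, its average is a convex combination of the vectors of $2K+1$ representative agents. Take limits of their weights.

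Fix one representative $i$. Each $t_{c,i}$ is $T_z$ of a bounded function. By truncation and Lemma A.3(b), it is within $\epsilon$ of $F_c(g)$, where $F_c$ is a clipped polynomial and $g$ is a common orthonormal family of primitives. Choose this family to contain $D_{i,k+1}/\sqrt{s_k}$ whenever $k<K$ and $s_k>0$. Identify that member with $G_{k+1}$, and treat the others as extra variables.

By Lemma A.2, $f_i$ is within $C\epsilon$ of $\bar S(g)$, where

$$\bar S=\sum_c\lambda_c\,\chi(T_{\rho'}F_c).$$

Its statistics are therefore within $C\epsilon$ of $\nu_k(\bar S)$ and $\sqrt{s_k}\,\mathbb E[\bar SG_{k+1}]$.

Use a variable of weight zero to select a representative with its limiting Carathéodory weight. This averages the statistics. For small $\epsilon$, the resulting extended profile satisfies

$$\mathcal E_\rho(\bar S)\ge\lim R_\rho(f)-3\delta.$$

Use another variable of weight zero to select $F=F_c$ with probability $\lambda_c$. Then $\bar S$ is an average of $S=\chi(T_{\rho'}F)$. After adjusting signs, (6) gives

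$$\mathcal E_\rho(S)\ge\lim R_\rho(f)-3\delta,\qquad \beta_k:=\mathbb E[SG_{k+1}]\ge0.\tag{12}$$

### D.3 Removing the extra variables

Enlarge $K$ to bound all weights used by $F$, and write $G=(G_1,\ldots,G_K)$. Let $\mathcal B$ be the compact convex set of lower-triangular matrices $B=(B_{kj})_{0\le j,k<K}$ with operator norm at most one. For $B\in\mathcal B$, form $S^B$ by replacing all extra variables by Gaussians of weight zero, and substituting

$$G\ \mapsto\ BG+(I-BB^{\mathsf T})^{1/2}U.$$

Here $U$ is a new standard Gaussian vector of weight zero. The result is an ordinary profile, with

$$\mathbb E[S^BG_{j+1}]=\sum_k\beta_kB_{kj}.$$

The substitution is an $L^2$ isometry. Since $B$ is lower triangular, it maps functions of weight at most $k$ to functions of weight at most $k$. Hence

$$\sum_{j\le k}\nu_j(S^B)\ge\sum_{j\le k}\nu_j(S).$$

Convolution of nonnegative sequences preserves this ordering. Writing $s_k=s_k(S)$ and $\hat s_k=s_k(S^B)$, we obtain

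$$\sum_{j\le k}\hat s_j\ge\sum_{j\le k}s_j.\tag{13}$$

Lay out consecutive intervals of lengths $s_0,\ldots,s_{K-1}$ starting at zero, and do the same for $\hat s$. Let $\pi_{kj}$ be the length of the overlap of the $k$th interval in the first list and the $j$th in the second. By (13),

$$\pi_{kj}=0\ \ (j>k),\qquad\sum_j\pi_{kj}=s_k,\qquad\sum_k\pi_{kj}\le\hat s_j.$$

Define $B'_{kj}=\pi_{kj}/\sqrt{s_k\hat s_j}$, with $0/0=0$. For nonnegative nondecreasing numbers $N_j$, Cauchy–Schwarz gives

$$\sum_jN_j\Big(\sum_kB'_{kj}x_k\Big)^2\le\sum_{k,j}N_j\pi_{kj}\frac{x_k^2}{s_k}\le\sum_kN_kx_k^2.\tag{14}$$

Taking $N_j=1$ shows that $B'\in\mathcal B$.

The map $B\mapsto S^B$ is continuous in $L^2$. This holds for bounded continuous $S$ by dominated convergence, and extends by the isometry. The map $B\mapsto B'$ is then continuous, including where $\hat s_j=0$, because $B'_{kj}\le\sqrt{\hat s_j/s_k}$ when $s_k>0$. Brouwer's theorem supplies a fixed point $B=B'$. At that point,

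$$\mathcal E_\rho(S^B)=\sum_{k<K:\,s_k>0}\frac{\beta_k}{\sqrt{s_k}}\sum_{j\le k}\pi_{kj}\rho^{2j+1}\ge\sum_{k<K}\beta_k\sqrt{s_k}\,\rho^{2k+1}=\mathcal E_\rho(S).\tag{15}$$

It remains to check that $S^B$ comes from a teacher. Put $\Lambda=\operatorname{diag}(\rho',\ldots,\rho'^K)$ and $N=\Lambda^{-2}-I$. By (14),

$$\Sigma=\Lambda(N-BNB^{\mathsf T})\Lambda$$

is positive semidefinite. Let $\tilde F$ be $F$ smoothed by $T_{\rho'}$ in its extra variables only. Now give those variables weight zero, and suppress all arguments except $G$. Define

$$\hat F(G)=\mathbb E_{Z\sim\mathcal N(0,\Sigma)}\,\tilde F\big(\Lambda B\Lambda^{-1}G+\Lambda(I-BB^{\mathsf T})^{1/2}U+Z\big).$$

This is a profile. In $T_{\rho'}\hat F$, the argument of $\tilde F$ has mean $\Lambda\big(BG+(I-BB^{\mathsf T})^{1/2}U\big)$ and covariance

$$\Lambda BNB^{\mathsf T}\Lambda+\Sigma=I-\Lambda^2.$$

Thus $T_{\rho'}\hat F$ is the substitution applied to $T_{\rho'}F$, and $S^B=\chi(T_{\rho'}\hat F)$.

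Combine (11), (12), and (15), and let $\delta\to0$. This gives

$$\lim W_{n,\chi}(\rho)\le\sup_{|F|\le1}\mathcal E_\rho\big(\chi(T_{\rho'}F)\big).$$

Finally, $\|T_{\rho'}-T_\rho\|_{L^2\to L^2}\to0$ as $\rho'\downarrow\rho$. Equation (5) completes the proof of Theorem 1. ∎

## E PROOFS OF THE CONSEQUENCES

### E.1 Proposition 2

Take $F$ with values in $\{\pm1\}$, and let $0<\tau<1/2$. Let $K$ be the least index with $\sum_{k\le K}\nu_k\ge1-\tau$. Then $\sum_{k<K}s_k\le\xi'(1-\tau)$. The terms $k<K$ of (2) therefore contribute at most $\rho\sqrt{\xi'(1-\tau)}$.

Put $M=\mathbb E[F\mid G_0,\ldots,G_K]$. Since $\mathbb EM^2\ge1-\tau$, the profile differs from $\operatorname{sign}M$, with ties broken toward $+1$, with probability at most $\tau/2$. The remaining terms of (2) equal $\mathbb E[(F-\operatorname{sign}M)Z]$. Here $Z$ is a centered Gaussian, independent of $M$, with variance at most $\rho^2\xi'(1)$. The Gaussian tail bound yields

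$$\mathcal V(\rho)/\rho\le\sqrt{\xi'(1-\tau)}+C\tau\sqrt{\xi'(1)\log(1/\tau)}.$$

For large $p$, take $\tau=2\log p/(p-1)$. For bounded $p$, use $\mathcal V(\rho)\le\rho\sqrt p$.

The lower bound on $\mathrm{OPT}_n$ is Sudakov's minoration applied to $e^{cn}$ action vectors with pairwise overlaps at most $1/2$ in absolute value. ∎

### E.2 Proposition 3

Here $\psi_i$ is linear, so (7) holds exactly at finite $n$ for every square-integrable $f$. For $i=j$, the last term of (9) is at most $k\,k!\,|\Pi_i\mathbf f_k|^2$. Since $\sum_i\Pi_i=2I$, writing $x_k=\|f_k\|_2$ gives

$$R_\rho(f)\le\sum_k\rho^{2k+1}\sqrt{1+2k/n}\;x_kx_{k+1},\qquad\sum_kx_k^2\le1.$$

The limiting upper bound is $\lambda_{\max}(J)/2$, where $J$ is the trace-class tridiagonal operator with zero diagonal and off-diagonal entries $\rho^{2k+1}$. Lemma C.1 approaches it with $S=x_0+\sum_{k=1}^Kx_kG_k$, where $x_k>0$ and $\sum x_k^2<1$.

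Expanding the determinant over matchings of the path gives

$$\det(I-sJ)=\sum_m(-s^2)^m\sum_{\substack{k_1\ge0\\k_{l+1}\ge k_l+2}}\ \prod_{l=1}^m\rho^{4k_l+2}=A(s^2/\rho^2).$$

Hence $\lambda_{\max}(J)=1/(\rho\sqrt{z_\rho})$. ∎

### E.3 Theorem 4

(a) We have $\mathcal E_\rho(T_\rho F)=\mathcal E_{\rho^2}(F)$. After adjusting signs, all terms of (2) are nonnegative. Therefore $\mathcal V(\rho)/\rho$ is nondecreasing.

(b), (c) Choose a $\{\pm1\}$-valued $S$ with $\mathcal E_\rho(S)\ge\mathcal V(\rho)-\epsilon$. The operator $T_\rho$ has dense range, so some bounded $F$ satisfies $\|T_\rho F-S\|_2\le\epsilon$. Then $\|\operatorname{sign}(T_\rho F)-S\|_2\le2\epsilon$.

Rescale $F$ to have absolute value at most $\min(\lambda,1)$, which preserves this sign. By (5),

$$\liminf_{\alpha\to\infty}\mathcal E_\rho(\chi_\alpha(T_\rho F))\ge\mathcal V(\rho)-C\epsilon.$$

This proves the limit in (b), since $\mathcal W_\alpha\le\mathcal V$. Appendix C, with clipping at $\min(\lambda,1)$, gives the teachers in (c). Their return is $O(\lambda)$ by (4).

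For $\alpha=0$, differentiating (1) shows that $dq/d\pi$ is positive on $(0,1)$ and diverges at both endpoints. Hence $\chi_0$ is Lipschitz. Using $|\psi_i|^2\le\xi'(1)$ and $\mathbb E|\nabla T_\rho t_i|^2\le\rho^2/(1-\rho^2)$ in (10) gives

$$\mathcal W_0(\rho)\le\operatorname{Lip}(\chi_0)\sqrt{\xi'(1)}\,\frac{\rho^2}{\sqrt{1-\rho^2}}.$$

The profile that equals $1$ or $\operatorname{sign}G_1$, according to a fair role, gives $\mathcal V(\rho)\ge\rho\sqrt{\xi'(1/2)/(2\pi)}$. This proves the rest of (b).

(d) We use zero-temperature disorder chaos (Chen et al., 2018). For even $\xi$, any correlation in $(0,1)$, and any $\epsilon>0$, there is $\kappa>0$ with the following property. With probability tending to one, any two action vectors within $\kappa$ of the respective maxima of two correlated payoffs have overlap at most $\epsilon$ in absolute value. The repeated-index terms included in that paper change the payoff by $o(1)$ uniformly over actions.

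Draw $X,X'$ conditionally independently given one observation $Y$, so their correlation is $\rho^2$. Let $\sigma,\sigma'$ be the teacher's actions on them, with independent seeds. By Markov's inequality, each misses its maximum by more than $\kappa$ with probability at most $\eta/\kappa$. Thus

$$\|T_\rho t\|_2^2=\mathbb E\langle\sigma,\sigma'\rangle\le\epsilon+2\eta/\kappa+o(1).$$

Since $\chi$ is bounded, continuous, and zero at zero, choosing $\epsilon$ and then $\eta$ small makes $\|\chi(T_\rho t)\|_2$ arbitrarily small. Comparing with the zero policy in (4) proves the claim. ∎
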